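# φ-ABC: Approximate Bayesian Computation without Contamination Bias, and the Exact Price of Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust discrepancy measures, such as the γ-divergence estimator, reduce the bias that outliers cause in approximate Bayesian computation (ABC). However, when a fixed fraction of the data is contaminated, this bias persists as the sample grows. In this paper, we determine how the error depends on where the outliers lie. We cover them by regions of model probability $u_j$ and call the least value of $\sum_j\sqrt{u_j\log\log(16/u_j)}$, suitably truncated, their *content*. We construct a discrepancy, computable in near-linear time, whose ABC posterior has error $O((1+\text{content})/\sqrt n)$, however many outliers there are. When the content tends to zero, the ABC posterior converges in total variation to the exact posterior of the clean data. The gauge is optimal, including its iterated logarithm: for any gauge of smaller order, no method is even $\sqrt n$-consistent. In Huber's model on $[0,1)^d$, the clean-data posterior can be recovered for contaminants of dimension below $d/2$, and not above.

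## 1 Introduction

Approximate Bayesian computation (ABC) replaces the likelihood by a comparison of observed and simulated data. Its behavior under outliers is therefore decided by the discrepancy measure used in that comparison.

Fujisawa, Teshima, Sato and Sugiyama [1] asked for a cheap discrepancy that ignores outliers under *heavy* contamination. They proposed γ-ABC, which uses a nearest-neighbor estimator of the γ-divergence [2]. They bounded the effect of one outlier sent to infinity, and named the curse of dimensionality as a limitation. Other likelihood-free methods use the Hellinger distance [3], the maximum mean discrepancy (MMD) [4, 5], weighted score matching [6], or robust optimal transport [7]. For tractable likelihoods, the recent Hölder posterior [8] has a bias controlled by the tail overlap $\int p_\theta^\gamma\,dH$ with the contaminant $H$.

None of these guarantees gives consistency at a fixed outlier fraction $\eta$. For example, in the model $\mathcal N(\theta,1)$, the population γ-objective has derivative proportional to $\eta\int(x-\theta^*)p_{\theta^*}^\gamma\,dH$ at the truth. This is nonzero for every $H$ on one side of $\theta^*$. For the worst $H$, an error of order $\eta$ is unavoidable [9]. What has been missing is a description of which contaminations are harmful, and by how much.

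In this paper, we give such a description and attain it by rejection ABC. The idea is that a region of probability $u$ holds $nu\pm\sqrt{nu}$ clean points. Only about $\sqrt{nu}$ outliers can hide there, and any excess can be clipped. Our method, φ-ABC, clips at all locations and scales at once. Table 1 compares it with earlier work.

**Table 1:** Robustness guarantees (*LF*: likelihood-free, *CP*: clean-data posterior recovered under heavy contamination).

| Method | LF | Guarantee | CP |
|---|---|---|---|
| γ-ABC [1] | ✓ | one diverging outlier | – |
| Hellinger ABC [3] | ✓ | efficiency without outliers, local robustness | – |
| MMD [4, 5], robust transport [7] | ✓ | bounds that grow with $\eta$ | – |
| Score matching [6] | ✓ | bounded influence function | – |
| Hölder posterior [8] | – | bias bounded through tail overlap | – |
| **φ-ABC** | ✓ | error $(1+\text{content})/\sqrt n$ | ✓ if content $\to0$ |

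We make four contributions.

- We construct a multiscale discrepancy whose sensitivity does not depend on the number of outliers (Section 3).
- We prove the rate in Table 1 and the convergence to the clean-data posterior. Both hold against adaptive adversaries, in every dimension, and without smoothness in the data variable (Sections 4.1 and 4.2).
- We show that no method can improve the gauge, even with access to the likelihood (Section 4.3).
- We identify $d/2$ as the critical dimension of the contaminant in Huber's model (Section 5).

Several ingredients have precedents. Treating the clean sample size as a parameter comes from [10] and is also used in [8]. Space-filling curves were used for ABC in [11], and the remedian [12] applies a robust summary recursively on a tree. Outlier regions go back to [13], and atomic contamination is removed in [14]. Our recursion is modeled on the flow proof of Frostman's lemma [15]. Our lower bound uses Burke's theorem [16] to nest Poisson processes, in the spirit of [17]. The gauge is the one Taylor and Wendel [18] found for the Brownian zero set.

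Section 2 fixes the setting, Sections 3–5 state the results, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Statistical Model

We order the data space $\mathcal X$ by a Borel injection into $\mathbb R$, and *intervals* refer to this order. On $\mathbb R^d$, we list the unit cubes from the origin outward, and order each cube by interleaving the binary digits of the coordinates. Every dyadic cube of side at most one is then an interval. So is the complement of $[-R,R)^d$ for each integer $R$.

**Assumption 1 (Regular model).** The set $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior, and the prior density $\pi$ is continuous and positive on it. The laws $P_\theta$ are non-atomic and have positive densities $p_\theta$ with respect to a common σ-finite measure. The map $\theta\mapsto\sqrt{p_\theta}\in L^2$ is injective and continuously differentiable, with score $\psi_\theta$ and nonsingular Fisher information $\mathcal I_\theta$.

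The algorithm only samples from $P_\theta$. We regard data sets as counting measures.

### 2.2 Model of Data Contamination

The *clean data* $X$ are $n$ i.i.d. draws from $P_{\theta^*}$. The *observed data* $\tilde X$ are an arbitrary finite data set, which may depend on $X$. Let $\tilde X\triangle X$ be the set of points where they differ, so that deletions are allowed as well as additions.

The size $n$ is unknown. We are given $\alpha\in(0,1)$ and $N=2^J$ with $\alpha N\le n\le N$. Huber's model $(1-\eta)P_{\theta^*}+\eta H$ is covered by conditioning on the number of clean draws.

Define
$$\varphi(u)=\sqrt{u\log\log(16/u)},\qquad \varphi_N(u)=\min\{\varphi(u),\sqrt N\,u\},$$
with $\varphi(u)=\varphi(1)$ for $u>1$. Both functions are concave and nondecreasing, and vanish at zero.

**Definition 1 (Content).** For a finite set $O$ and $\tau\in(0,\infty]$, let
$$\mathcal C_\tau(O)=\inf\sum_j\varphi_N(u_j),\qquad u_j=P_{\theta^*}(I_j)\vee N^{-1}.$$
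The infimum is over finite covers of $O$ by disjoint intervals $I_j$ with $\sum_ju_j\le\tau$, and $\inf\emptyset=\infty$. We write $\mathcal C^g_\tau$ when another gauge $g$ replaces $\varphi$.

An isolated outlier costs $N^{-1/2}$. A cube or a tail region of probability $u\ge1/N$ costs at most $\varphi(u)$, whatever it contains. The budget $\tau$ prevents the adversary from controlling the whole space. The method never sees the cover.

## 3 φ-ABC and Its Robustness

### 3.1 The Discrepancy and the Algorithm

Given $\theta$, draw $mN-1$ reference points from $P_\theta$, where $m=6(p+2)J$. Cutting at every $m$-th order statistic divides $\mathcal X$ into $N$ *leaves*. For $0\le\ell\le J$, group consecutive leaves into $2^\ell$ *blocks of level* $\ell$, each with $N2^{-\ell}$ leaves. The blocks form a binary tree.

For hyperparameters $a,\kappa>0$, put
$$b_\ell=a\sqrt N\,\varphi_N(2^{-\ell}),\qquad w_\ell=2^\ell\varphi_N(2^{-\ell}).$$
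Given synthetic data $Y$, compute residuals from the leaves upward. For a block $v$ of level $\ell$, let
$$S_v=\begin{cases}\tilde X(v)-Y(v)&\text{if $v$ is a leaf},\\ R_{v'}+R_{v''}&\text{if $v$ has children }v',v'',\end{cases}\qquad R_v=\max\{-b_\ell,\min\{S_v,b_\ell\}\}.$$
For a union $V$ of level-$\ell$ blocks, let $R_\ell(V)$ be the sum of their residuals.

**Definition 2 (φ-discrepancy).** With $V$ ranging over initial segments made of level-$\ell$ blocks, let
$$K_\ell(\tilde X,Y)=N^{-1/2}\max_V|R_\ell(V)|,\qquad D(\tilde X,Y)=\max_{0\le\ell\le J}\{K_\ell(\tilde X,Y)-\kappa w_\ell\}.$$

**Algorithm 1 (φ-ABC).**

1. Draw $\theta\sim\pi$ and, independently, $\lambda\sim\mathrm{Uniform}[\alpha N/2,2N]$.
2. Build the tree, and independently draw a data set $Y$ of $\mathrm{Poisson}(\lambda)$ points from $P_\theta$.
3. Output $\theta$ if $D(\tilde X,Y)\le\epsilon$. Otherwise, return to step 1.

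We write $\Pi_\epsilon(\cdot\mid\tilde X)$ for the law of the output, defined arbitrarily if acceptance is impossible. With $O(N)$ observations, a proposal costs $O(N\log N)$ simulated points and $O(N\log^2N)$ time.

### 3.2 Robustness against Arbitrarily Many Outliers

Call the tree *regular* if every leaf has $P_\theta$-probability in $[1/(2N),2/N]$.

**Proposition 1 (Sensitivity).** *The tree is regular with probability at least $1-2N^{-p-1}$. Suppose that it is regular and that $\tilde X$ and $X$ agree outside finitely many intervals $I_j$. Then, with $q_j=P_\theta(I_j)\vee N^{-1}$,*
$$|K_\ell(\tilde X,Y)-K_\ell(X,Y)|\le20a\sum_j\{\varphi_N(q_j)+q_jw_\ell\}.$$

The proof is in Appendix A. The slack $\kappa w_\ell$ in Definition 2 absorbs the second term.

## 4 Theoretical Analysis of the ABC Posterior

Assumption 1 is in force from now on.

### 4.1 Contraction Rate

We choose the tolerance as a quantile of the simulated discrepancies, as is common in practice. This needs no knowledge of the content.

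**Theorem 1 (Adaptive contraction).** *There are $a_0,\kappa_0>0$ such that, for every $a\ge a_0$ and $0<\kappa\le\kappa_0$, there are $\tau>0$ and $C<\infty$ with the following property. Let $\epsilon$ be the $N^{-(p+1)/2}$-quantile of $D(\tilde X,Y)$ under steps 1–2 of Algorithm 1. For all $N\ge C$, $n\in[\alpha N,N]$, $\theta^*\in\Theta$ and $t\ge1$, with probability at least $1-C(e^{-t/C}+N^{-1/2})$ over $X$,*
$$\Pi_\epsilon\left(|\theta-\theta^*|>C\,\frac{t+\mathcal C_\tau(\tilde X\triangle X)}{\sqrt N}\ \Bigg|\ \tilde X\right)\le C(e^{-t/C}+N^{-1/2})$$
*holds simultaneously for all data sets $\tilde X$.*

The proof is in Appendix C.1. Covering each outlier by itself recovers the worst-case minimax rate $N^{-1/2}+\eta$ [9]. Any better cover improves the bound automatically.

### 4.2 Recovery of the Clean-Data Posterior

Let $\Pi(\cdot\mid X)$ be the exact Bayesian posterior. It is available only to an oracle who knows the likelihood and the clean data.

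**Theorem 2 (Oracle property).** *Let $0<c_N\to0$. There are $a_N\to\infty$ and $\kappa_N\to0$, not depending on $\theta^*$ or $n$, such that φ-ABC with $\epsilon=0$ satisfies*
$$\mathbb E\sup_{\tilde X:\ \mathcal C_\infty(\tilde X\triangle X)\le c_N}\big\|\Pi_0(\cdot\mid\tilde X)-\Pi(\cdot\mid X)\big\|_{\mathrm{TV}}\longrightarrow0$$
*for every interior $\theta^*$.*

Expectations of suprema are outer expectations. The proof is in Appendix C.2. The outliers may form a majority of the data, and they may sit at the mode of the model. Credible ellipsoids still have the oracle's asymptotic size and coverage.

### 4.3 Optimality

The following bounds apply to all estimators $\hat\theta_N$, including those that use the likelihood. The adversary only adds points.

**Theorem 3 (The gauge cannot be improved).**

*(i) Let $g$ be positive and nondecreasing, with $g(u)/\varphi(u)\to0$ as $u\to0$. For all $c,\tau,M>0$,*
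$$\liminf_{N\to\infty}\ \sup_{\theta^*,\,n}\ \mathbb P\Big(\exists\,\tilde X\ge X:\ \mathcal C^g_\tau(\tilde X\triangle X)\le c,\ \ |\hat\theta_N(\tilde X)-\theta^*|\ge M/\sqrt N\Big)\ge\frac12 .$$

*(ii) Suppose that $|\log(p_\theta/p_{\theta'})|\le L|\theta-\theta'|$. There is $C$ such that the following holds for $N\ge C$, $u\ge1/N$ and integers $1\le k\le1/u$. For some $(\theta^*,n)$, with probability at least $1/3$, points added within $k$ intervals of probability at most $u$ each can force an error of at least $k\sqrt{u/N}/C$.*

The proof is in Appendix D. Vanishing content costs nothing for the gauge $\varphi$, by Theorem 2. For any gauge of smaller order, including $\sqrt u$, part (i) shows that it already rules out $\sqrt N$-consistency. Part (ii) shows that the square-root cost is real at each individual scale.

## 5 Consequences for Huber's Model

In this section, $N$ observations are drawn from $(1-\eta)P_{\theta^*}+\eta H$, where $\eta\le\bar\eta<1-\alpha$.

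**Clusters and tails.** Let $U$ be a finite union of intervals with $P_{\theta^*}(U)\le\tau/2$. Cover $U$ by its intervals and the remaining outliers by themselves. Theorem 1 gives an error of at most
$$O_P(N^{-1/2})+C\eta H(U^c).$$
This cover respects the budget with high probability if $\eta H(U^c)\le\tau/4$, and otherwise the bound is trivial. If $H$ is carried by $U$, there is no asymptotic bias.

**Comparison with the γ-divergence.** Take $U^c=[-R,R)^d$ with $R$ a large constant, and suppose that $p_{\theta^*}\ge p_{\min}>0$ there. Then $H(U^c)\le p_{\min}^{-\gamma}\int p_{\theta^*}^\gamma\,dH$. One run of φ-ABC therefore satisfies a tail-overlap bound for every $\gamma>0$ at once.

**Low-dimensional contaminants.** Call a set *$(s,B)$-thin* if, for every $j\ge0$, it meets at most $B2^{js}$ dyadic cubes of side $2^{-j}$.

**Theorem 4 (Critical dimension).** *Let $\mathcal X=[0,1)^d$, let the $P_\theta$ have Lebesgue densities bounded above and away from zero, and let $\theta^*$ be interior. Consider the class of all $\eta\le\bar\eta$ and all $H$ carried by an $(s,B)$-thin set.*

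1. *If $s<d$, then φ-ABC contracts at rate $N^{-1/2}$, uniformly over the class.*
2. *If $s<d/2$, then $\mathbb E\|\Pi_0(\cdot\mid\tilde X)-\Pi(\cdot\mid X)\|_{\mathrm{TV}}\to0$ uniformly over the class, with one tuning for all $s$ and $B$.*
3. *If $s>d/2$ and $B$ is large enough, then no procedure has this uniform oracle property.*

The proof is in Appendix E.

## 6 Conclusion and Discussion

We have shown that a Hausdorff-type content measures the harm done by outliers, and that rejection ABC attains the resulting bounds with the optimal gauge.

There are several limitations. The rates do not depend on $d$, but the constants depend on the model and the order, and they may deteriorate quickly with $d$. We have not optimized $\tau$, and the sequence $\kappa_N$ in Theorem 2 is not explicit. Assumption 1 excludes supports that move with $\theta$. Plain rejection needs about $N^{(p+1)/2}$ proposals per accepted draw, and we report no experiments. The largest admissible $\tau$ and the case $s=d/2$ of Theorem 4 remain open.

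## Appendix A. Robustness of the Discrepancy

### A.1 Notation

Put $k_\ell=N2^{-\ell}$, $L_\ell=\log\log2^{\ell+4}\ge1$ and $M_\ell=\min\{k_\ell,L_\ell\}$. Then
$$b_\ell=a\sqrt{k_\ell M_\ell}=ak_\ell w_\ell/\sqrt N,\qquad 2^{\ell/2}\le w_\ell\le2^{\ell+1},\qquad w_\ell\le w_{\ell+1}\le2w_\ell,\qquad w_J=\sqrt N.$$

We identify finite measures with their densities and write $\|\cdot\|$ for the $L^1$ norm. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on the ordered model, the prior and $\alpha$.

Clipping is monotone and 1-Lipschitz. Hence adding a point to the first sample raises each $S_v$, $R_v$ and $R_\ell(V)$ by an amount in $[0,1]$. Adding a point to the second sample lowers them by such an amount.

### A.2 Proof of Proposition 1

Each leaf probability has law $\mathrm{Beta}(m,mN-m)$. By the binomial Chernoff bounds, it exceeds $2/N$ with probability at most $e^{-m/4}$, and falls below $1/(2N)$ with probability at most $e^{-m/6}$. A union bound proves the first claim.

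For the second claim, change the data in one interval $I$ at a time, and let $q=P_\theta(I)\vee N^{-1}$. The interval meets at most $2NP_\theta(I)+2\le4Nq$ leaves. Choose $\ell'$ with $Nq\le k_{\ell'}<2Nq$. Then $I$ meets at most five blocks of level $\ell'$, and each of their residuals changes by at most $2b_{\ell'}$.

If $\ell\le\ell'$, the sum of absolute changes at level $\ell$ is therefore at most $10b_{\ell'}\le20a\sqrt N\varphi_N(q)$. If $\ell>\ell'$, at most $5k_{\ell'}/k_\ell$ blocks are affected, and the sum is at most $10k_{\ell'}b_\ell/k_\ell\le20a\sqrt Nqw_\ell$. ∎

## Appendix B. Preliminaries for the Posterior Analysis

### B.1 Facts on Poisson Processes

Write $\mathrm{PP}(\mu)$ for a Poisson process with finite intensity $\mu$. The processes $\mathrm{PP}(\mu)$ and $\mathrm{PP}(\mu')$ can be coupled to differ in a $\mathrm{Poisson}(\|\mu-\mu'\|)$ number of points.

Let $\Delta_xF$ be the change in a functional $F$ when the point $x$ is added, and suppose that $|\Delta_xF|\le1$. Then [19, Proposition 3.1] gives
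$$\mathbb P(|F-\mathbb EF|\ge y)\le2\exp\Big(-\frac{y^2}{2(\|\mu\|+y)}\Big).\tag{1}$$
The Poincaré inequality and the perturbation formula [20, Chapters 18–19] state that
$$\operatorname{Var}F\le\int\mathbb E(\Delta_xF)^2\,d\mu(x),\qquad\frac{d}{du}\mathbb E_{\mu_u}F=\int\mathbb E_{\mu_u}\Delta_xF\,d(\mu_1-\mu_0)(x),\tag{2}$$
where $\mu_u=(1-u)\mu_0+u\mu_1$. We treat two independent processes as one process on two copies of $\mathcal X$.

### B.2 Properties of the Model

Let $\Xi=\Theta\times[\alpha/2,2]$. For a proposal $(\theta,\lambda)$, put
$$\mu=nP_{\theta^*},\qquad\nu=\lambda P_\theta,\qquad\delta=\frac{|(\theta,\lambda/N)-(\theta^*,n/N)|}{\operatorname{diam}\Xi}\le1,\qquad r=\sqrt N\,\delta.$$
Thus $Y\sim\mathrm{PP}(\nu)$, and $r$ is the rescaled distance from the truth.

**Lemma 1.** *There are $c_1>0$ and a function $\rho(A)\downarrow0$ as $A\to\infty$ such that*
$$\sup_t|(\mu-\nu)(-\infty,t]|\ge c_1r\sqrt N,\qquad\|\mu-\nu\|\le Cr\sqrt N,$$
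$$\big\|\big(|\mu-\nu|-A\delta\,(\mu\wedge\nu)\big)_+\big\|\le\rho(A)\,r\sqrt N.$$

*Proof.* The map $(\theta,\beta)\mapsto\beta p_\theta$ from $\Xi$ to $L^1$ is injective and continuously differentiable, with injective derivative. Hence any sequence of quotients $(\mu-\nu)/(N\delta)$ has a subsequence converging to a nonzero difference quotient or a nonzero directional derivative. The closure of the set of these quotients is thus compact and excludes zero. This gives the first two bounds.

The functions $(\mu\wedge\nu)/N$ lie in a compact set of a.e. positive elements of $L^1$. On the product of the two compact sets, the continuous maps $(f,g)\mapsto\|(|f|-Ag)_+\|$ decrease pointwise to zero. Dini's theorem gives the last bound. ∎

In Lemmas 2–4, we fix $(\theta,\lambda)$ and a regular tree.

**Lemma 2 (Effect of contamination).** *If $\mathcal C_\tau(\tilde X\triangle X)\le c$, then, for all $\ell$ and $A\ge1$,*
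$$|K_\ell(\tilde X,Y)-K_\ell(X,Y)|\le Ca\{A(c+\tau w_\ell)+\rho(A)r\}.$$

*Proof.* By Lemma 1, $\nu\le2A\mu+e$ for a measure $e$ with $\|e\|\le\rho(A)r\sqrt N$. For a cover as in Definition 1, this gives $q_j\le CAu_j+e_j$, where $e_j=e(I_j)/\lambda$ and $\sum_je_j\le C\rho(A)r/\sqrt N$. Concavity gives $\varphi_N(q_j)\le CA\varphi_N(u_j)+\sqrt Ne_j$. Apply Proposition 1, use $w_\ell\le\sqrt N$, and take the infimum over covers. ∎

### B.3 The Discrepancy on Clean Data

Many small blocks are clipped even without outliers. The next lemma shows that the resulting errors cancel.

**Lemma 3 (Clipping error).** *Let the first sample be $X'\sim\mathrm{PP}(\mu)$, and let $a\ge16$. If $w_\ell\ge r$ and $V$ is a union of level-$\ell$ blocks, then*
$$\mathbb E\,|R_\ell(V)-(X'-Y)(V)|\le\chi(a)(1+r)\sqrt N,$$
*where $\chi(a)\to0$ as $a\to\infty$.*

*Proof.* Let $\Psi=R_\ell(V)-(X'-Y)(V)$, so that $|\Delta_x\Psi|\le1$. Put $A=a/16$. Define $\mu_1$ by letting $\mu_1-\nu$ be $\mu-\nu$ clipped pointwise to $[-A\delta\nu,A\delta\nu]$. By Lemma 1 and coupling, replacing $\mu$ by $\mu_1$ changes $\mathbb E|\Psi|$ by at most $\rho(A)r\sqrt N$.

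Let $\mathbb E_u$ refer to the intensity $\mu_u=(1-u)\nu+u\mu_1$ for $X'$. At $u=0$, the two samples are exchangeable. Since clipping is odd, $\mathbb E_0S_v=0$ and $\mathbb E_0\Psi=0$.

Take a block $v$ of level $j\ge\ell$. We have $\nu(v)\le4k_j$ and $b_j\ge a\delta k_j$. Hence coupling gives
$$|\mathbb E_uS_v|\le4A\delta k_j\le b_j/4.$$
The total intensity in $v$ is at most $12Ak_j\le ak_j$, and $4\le b_j\le ak_j$. Applying (1) with $y=b_j/2$ yields
$$\mathbb P_u(|S_v|>b_j-1)\le2e^{-aM_j/12}.$$

Adding a point $x$ to either sample leaves $\Psi$ unchanged, unless this event occurs for a block of level at least $\ell$ containing $x$. Therefore
$$\mathbb P_u(\Delta_x\Psi\ne0)\le\varrho(a):=2\sum_{j\ge0}\big(e^{-aL_j/12}+e^{-a2^j/12}\big).$$
Since $e^{L_j}=(j+4)\log2$, the series converges and $\varrho(a)\to0$. This is the step that needs the iterated logarithm.

By (2), $|\mathbb E_1\Psi|\le C\varrho(a)r\sqrt N$ and $\operatorname{Var}_1\Psi\le5N\varrho(a)$. We may take $\chi(a)=\rho(a/16)+C\varrho(a)+\sqrt{5\varrho(a)}$. ∎

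Let $\ell(r)$ be the least level with $w_\ell\ge r$. It exists because $r\le w_J$, and $w_{\ell(r)}\le2r$ when $r\ge1$.

**Lemma 4 (Tail bounds).** *There are $a_0$ and $C$ such that, for all $a\ge a_0$:*

*(i) $\mathbb P(K_{\ell(r)}(X,Y)\le c_1r/2)\le Ce^{-r/C}$;*

*(ii) $\mathbb P(K_\ell(X,Y)\ge Cr+y)\le Ce^{-y/C}$ for all $\ell$ and $y\ge0$.*

*Proof.* Take $X$ and $X'$ to be the first $n$ and the first $n'\sim\mathrm{Poisson}(n)$ terms of one i.i.d. sequence. By (1), $|n'-n|/\sqrt N$ has a uniform exponential tail. It bounds $|K_\ell(X,Y)-K_\ell(X',Y)|$.

(i) We may assume that $r$ exceeds a large constant. By Lemma 1, each block $v$ of level $\ell=\ell(r)$ satisfies
$$|\mu-\nu|(v)\le(4A2^{-\ell}+\rho(A))\,r\sqrt N,\qquad2^{-\ell}\le2/r.$$
For a suitable fixed $A$ and large $r$, the right side is at most $c_1r\sqrt N/8$. Hence some initial segment $V$ of level-$\ell$ blocks has $|(\mu-\nu)(V)|\ge\frac78c_1r\sqrt N$. For large $a_0$, Lemma 3 gives $|\mathbb ER_\ell(V)|\ge\frac34c_1r\sqrt N$ for the pair $(X',Y)$. Apply (1) to $R_\ell(V)$ and to $n'$, each with deviation $c_1r\sqrt N/8$.

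(ii) Couple $X'$ with $Y'\sim\mathrm{PP}(\nu)$, independently of $Y$. They differ in a Poisson number of points with mean at most $\min\{Cr\sqrt N,3N\}$, which (1) controls. For the pair $(Y',Y)$, the residuals of one level are independent and symmetric. Lévy's maximal inequality and (1) give
$$\mathbb P(K_\ell(Y',Y)\ge y)\le2\,\mathbb P(|R_\ell(\mathcal X)|\ge y\sqrt N)\le Ce^{-y/C}.\qquad∎$$

### B.4 ABC in the Gaussian Limit

For a function $x$ on $[0,1]$, define
$$\|x\|_*=\sup_{\ell\ge0}\ \max_{j\le2^\ell}\frac{|x(j2^{-\ell})|}{\sqrt{2^\ell L_\ell}}\le\|x\|_\infty.$$
For $g\in L^2[0,1]$, write $\Phi g(t)=\int_0^tg$. Let $W$ and $W'$ be independent Brownian motions.

For continuous $x$ with $x(0)=0$ and for $\kappa>0$, the probability $\mathbb P(\|W-x\|_*\le\kappa)$ is positive. It is jointly log-concave in $(x,\kappa)$, by Prékopa's theorem on marginals of log-concave functions [21] and passage to the limit over levels. In particular, it is continuous in $\kappa>0$.

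**Lemma 5.** *Let $\kappa_i\to0$ and $f_i\to f$ in $L^2([0,1];\mathbb R^k)$, with $\Sigma=\int ff^\top$ nonsingular. The density proportional to*
$$\mathcal A_i(\xi)=\mathbb P\big(\|W+\Phi(\xi^\top f_i)-W'\|_*\le\kappa_i\mid W'\big)$$
*converges in $L^1$, in probability, to that of $\mathcal N(\Sigma^{-1}\int f\,dW',\Sigma^{-1})$.*

*Proof.* Let $\Lambda(x)=-\log\mathbb P(\|W-x\|_*\le\kappa)$. We first show that, for every $\kappa$,
$$\mathbb E|\Lambda(W'-\Phi g)-\Lambda(W'-\Phi g_0)|\le\|g-g_0\|_2\,(1+\|g\|_2+\|g_0\|_2).\tag{3}$$

Restrict the norm to levels at most $j$. The resulting $\Lambda_j$ is a function of the standardized increments $y\in\mathbb R^{2^j}$. It equals minus the logarithm of the standard Gaussian measure of $y+B$, for a symmetric convex body $B$. It is even and convex, and its Hessian is the identity minus a covariance matrix.

Thus each directional derivative $\partial_u\Lambda_j$ is odd and $|u|$-Lipschitz. By the Gaussian Poincaré inequality, its mean absolute value at a standard Gaussian vector is at most $|u|$. The standardized increments of $\Phi g$ have norm at most $\|g\|_2$. Integrating along the segment from $g_0$ to $g$ proves (3) for $\Lambda_j$, and Fatou's lemma proves it for $\Lambda$.

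If $g_0$ is a dyadic step function, then $|\int g_0\,d(W-x)|\le C(g_0)\kappa$ whenever $\|W-x\|_*\le\kappa$. The Cameron–Martin formula gives
$$\Lambda(W'-\Phi g_0)-\Lambda(W')=\tfrac12\|g_0\|_2^2-\int g_0\,dW'+O(\kappa).$$
Such functions are dense in $L^2$. Together with (3), this shows that for each $\xi$,
$$\log\frac{\mathcal A_i(\xi)}{\mathcal A_i(0)}\to\xi^\top\!\int f\,dW'-\tfrac12\xi^\top\Sigma\xi\quad\text{in probability}.$$

Every subsequence has a further subsequence along which this holds almost surely on a countable dense set. Concavity then gives locally uniform convergence and, eventually, an integrable exponential envelope for $\mathcal A_i/\mathcal A_i(0)$. Dominated convergence finishes the proof. ∎

## Appendix C. Proofs for the Posterior Analysis

### C.1 Proof of Theorem 1

Take $a_0$ from Lemma 4 and $\kappa_0=c_1/24$. In this proof, constants may also depend on $a$ and $\kappa$. Write $c=\mathcal C_\tau(\tilde X\triangle X)$. In Lemma 2, choose $A$ large and then $\tau$ small, so that on regular trees
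$$|K_\ell(\tilde X,Y)-K_\ell(X,Y)|\le C_1c+\kappa w_\ell/2+c_1r/8.\tag{4}$$

*Step 1: the tolerance is small.* Since $\Xi$ is convex and $\pi$ is bounded below, there is a constant $r_0$ such that $\{r\le r_0\}$ has proposal probability at least $2N^{-(p+1)/2}$ for $N\ge C$.

Let $E$ be the event that the tree is regular and $K_\ell(X,Y)\le Cr_0+t+\kappa w_\ell/2$ for all $\ell$. Lemma 4(ii) and $w_\ell\ge2^{\ell/2}$ give
$$\mathbb P(E^c\mid r\le r_0)\le Ce^{-t/C}+2N^{-p-1}.$$
By Markov's inequality, $\mathbb P(E\mid X,r\le r_0)\ge1/2$ outside an $X$-event of at most twice this probability.

On $E\cap\{r\le r_0\}$, inequality (4) gives $D(\tilde X,Y)\le C_2(t+c)$. Hence $\epsilon\le C_2(t+c)$, simultaneously for all $\tilde X$.

*Step 2: distant proposals are rejected.* Suppose that $r\ge1$, the tree is regular, and $K_{\ell(r)}(X,Y)>c_1r/2$. Then (4) gives
$$D(\tilde X,Y)>c_1r/2-C_1c-c_1r/8-3\kappa r\ge c_1r/4-C_1c.$$
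For a large constant $C_3\ge1$, every accepted proposal with $r\ge C_3(t+c)$ therefore lies in
$$F=\{r\ge t\}\cap\{\text{the tree is irregular, or }K_{\ell(r)}(X,Y)\le c_1r/2\}.$$

The event $F$ does not involve $\tilde X$. By Lemma 4(i),
$$\mathbb P(F)\le CN^{-(p+1)/2}\int_t^\infty r^pe^{-r/C}\,dr+2N^{-p-1}\le CN^{-(p+1)/2}(e^{-t/C}+N^{-1}).$$
Put $e=(e^{-t/C}+N^{-1})^{1/2}$. By Markov's inequality, $\mathbb P(F\mid X)\le eN^{-(p+1)/2}$ with probability at least $1-Ce$.

The acceptance probability is at least $N^{-(p+1)/2}$ by the choice of $\epsilon$. Dividing by it and using $|\theta-\theta^*|\le Cr/\sqrt N$ proves the theorem. ∎

### C.2 Proof of Theorem 2

Let $\omega(c)=\inf_{A\ge1}\{Ac+\rho(A)\}$, which tends to zero with $c$. Choose $a_N\to\infty$ with $a_N\omega(c_N)\to0$.

Since $\varphi_N(u)\ge\sqrt u$ on $[1/N,1]$, a cover of cost at most $2c_N$ has $\sum_ju_j\le4c_N^2\le c_N$ for large $N$. Lemma 2 with $\tau=c_N$ shows that, on regular trees,
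$$\sup_{\tilde X}|K_\ell(\tilde X,Y)-K_\ell(X,Y)|\le Ca_N\omega(c_N)(w_\ell+r).\tag{5}$$
All suprema over $\tilde X$ refer to the class in the theorem.

Let $F_\theta$ be the distribution function of $P_\theta$, and put $\bar\psi_\theta=\psi_\theta\circ F_\theta^{-1}$. The map $\theta\mapsto\bar\psi_\theta\in L^2[0,1]$ is continuous. Indeed, for a step function $f$, both $f\circ F_\theta^{-1}$ and
$$\|\bar\psi_\theta-f\circ F_\theta^{-1}\|_2=\|(\psi_\theta-f)\sqrt{p_\theta}\|_2$$
are continuous in $\theta$, and the latter can be made arbitrarily small at any given point.

Fix $\kappa\le\kappa_0$. Consider any sequence along which $n/N\to\beta$ and $\theta^*$ converges to an interior point $\theta^\circ$. Use the coordinates $\xi=(z,h)$ given by $\lambda=n+z\sqrt n$ and $\theta=\theta^*+h/\sqrt n$, so that $r\asymp|\xi|$.

Transform the clean and simulated points by $F_{\theta^*}$, which almost surely preserves their order. Set
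$$G_n(t)=\frac{X[0,t]-nt}{\sqrt n},\qquad W_n(t)=\frac{Y[0,t]-nt}{\sqrt n},\qquad\Gamma_n=\int\bar\psi_{\theta^*}\,dG_n.$$
Let $f=(1,\bar\psi_{\theta^\circ})$. Donsker's theorem and the $L^1$ differentiability of the model give
$$(G_n,\Gamma_n)\Rightarrow\Big(G,\int\bar\psi_{\theta^\circ}\,dW'\Big),\qquad W_n\Rightarrow W+\Phi(\xi^\top f),$$
where $G(t)=W'(t)-tW'(1)$. By Skorokhod representation, we may take the first convergence to be almost sure. For each fixed $\xi$, we do the same independently for the second.

*Step 1: fixed $\xi$.* A proposal is accepted exactly when $T(\tilde X):=\max_\ell K_\ell(\tilde X,Y)/w_\ell\le\kappa$. We claim that
$$\sup_{\tilde X}|T(\tilde X)-T_\infty|\to0\ \text{ in probability},\qquad T_\infty=\sqrt\beta\,\|W+\Phi(\xi^\top f)-G\|_*.\tag{6}$$

By (5), it suffices to treat $\tilde X=X$. By Lemma 4(ii), the levels $\ell>\ell_0$ contribute an amount that tends to zero in probability as $\ell_0\to\infty$, uniformly in $N$. The same is true for $T_\infty$.

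Fix $\ell_0\ge3$ with $2^{\ell_0/2}\ge\sup_Nr$. A block $v$ of level $\ell_0$ has $u=P_{\theta^*}(v)\le1/2$ for large $N$. At a configuration of $k$ points, the law of $X|_v$ has density
$$\frac{\mathbb P(\mathrm{Poisson}(n(1-u))=n-k)}{\mathbb P(\mathrm{Poisson}(n)=n)}\le C$$
with respect to that of $X'|_v$. Lemma 3 therefore gives $R_v=(X-Y)(v)+o_P(\sqrt N)$.

These residuals are $O_P(\sqrt N)$, while $b_\ell/\sqrt N\to\infty$ for $\ell\le\ell_0$. With probability tending to one, no coarser block is clipped. Finally, the cut points of level $\ell_0$ converge in probability to the points $j2^{-\ell_0}$, and the limit processes are continuous. This proves (6).

By Appendix B.4, $T_\infty$ has no atom at $\kappa$. With $\mathcal A(\xi)=\mathbb P(T_\infty\le\kappa\mid G)$, it follows that
$$\mathbb E\sup_{\tilde X}\big|\mathbb P(T(\tilde X)\le\kappa\mid X,\xi)-\mathcal A(\xi)\big|\to0.$$

*Step 2: integration over $\xi$.* For large $N$ and $r\ge1$, (5) shows that acceptance on a regular tree forces $K_{\ell(r)}(X,Y)\le c_1r/2$. By Lemma 4(i),
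$$\mathbb E\sup_{\tilde X}\mathbb P(T(\tilde X)\le\kappa\mid X,\xi)\le Ce^{-|\xi|/C}+2N^{-p-1}.$$

The range of $\xi$ has volume $O(N^{(p+1)/2})$ and eventually contains every compact set. Also, $\pi(\theta)/\pi(\theta^*)$ is bounded and tends to one pointwise. By dominated convergence, the unnormalized ABC densities converge to $\mathcal A$ in $L^1$, in mean and uniformly in $\tilde X$. Since $0<\int\mathcal A<\infty$ almost surely, the normalized densities converge as well.

*Step 3: letting $\kappa\to0$.* Replacing $G$ by $W'$ only translates $z$, so it does not change the marginal law of $h$. Here $\Sigma=\operatorname{diag}(1,\mathcal I_{\theta^\circ})$. By Lemma 5, as $\kappa\to0$, this marginal tends to
$$\mathcal N\Big(\mathcal I_{\theta^\circ}^{-1}\int\bar\psi_{\theta^\circ}\,dW',\ \mathcal I_{\theta^\circ}^{-1}\Big).$$
The convergence is uniform over $\beta\in[\alpha,1]$ and compact sets of $\theta^\circ$, because Lemma 5 allows varying $f_i$.

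We have shown that, for each compact $\Theta'$ in the interior of $\Theta$,
$$\lim_{\kappa\to0}\limsup_N\sup_{\theta^*\in\Theta',\,n}\mathbb E\sup_{\tilde X}\Big\|\Pi_0(\cdot\mid\tilde X)-\mathcal N\Big(\theta^*+\frac{\mathcal I_{\theta^*}^{-1}\Gamma_n}{\sqrt n},\frac{\mathcal I_{\theta^*}^{-1}}n\Big)\Big\|_{\mathrm{TV}}=0.$$
A diagonal argument over an exhaustion by compact sets gives one sequence $\kappa_N$.

Finally, the Bernstein–von Mises theorem [22, Theorem 10.1] says that $\Pi(\cdot\mid X)$ approaches the same Gaussian law in total variation. It requires differentiability in quadratic mean, nonsingular information, a continuous positive prior, and uniformly consistent tests. Assumption 1 gives the first three. By Lemma 1, the Kolmogorov–Smirnov test gives the last. ∎

## Appendix D. Proof of Theorem 3

### D.1 A Queueing Coupling

Consider a stationary single-server queue. Arrivals $\mathsf A$ and potential services $\mathsf S$ are independent Poisson processes of rates $\sigma<1$ and $1$. The queue length $Q$ satisfies $\mathbb P(Q\ge j)=\sigma^j$. Burke's theorem [16] states that the used services form a Poisson process of rate $\sigma$. The unused services $\mathsf U$ have mean density $1-\sigma$.

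For a finite non-atomic measure $\mu$, use its distribution function as the clock. This couples $\mathrm{PP}(\sigma\mu)\le\mathrm{PP}(\mu)$, with difference $\mathsf U$. Unlike the points removed by independent thinning, those of $\mathsf U$ are strongly clustered.

Fix $\beta\in(\alpha,1)$ and an interior point $\theta_0$. For a nearby $\theta_1$, we will couple $X^i\sim\mathrm{PP}(\mu_i)$, where $\mu_i=\beta NP_{\theta_i}$. Then $\tilde X=X^0\cup X^1$ is a contamination of both samples. Any estimate is at distance at least $|\theta_1-\theta_0|/2$ from one of the two parameters.

Given its size, $X^i$ is an i.i.d. sample, and the size lies in $[\alpha N,N]$ with probability tending to one. It therefore suffices to cover $X^0\triangle X^1$ cheaply under both parameters.

### D.2 Proof of Part (i)

Let $\theta_1=\theta_0+h/\sqrt N$ with $|h|=2M$, and fix $\epsilon_0>0$. Choose a step function $f$ with $\int|h^\top\psi_{\theta_0}-f|\,dP_{\theta_0}\le\epsilon_0$. For large $N$, the measure $\mu'=(1+f/\sqrt N)\mu_0$ satisfies $\|\mu'-\mu_1\|\le2\epsilon_0\sqrt N$.

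Couple $X^1$ with $X'\sim\mathrm{PP}(\mu')$, and cover each differing point by itself. The expected cost is at most $2\epsilon_0$.

On each of the finitely many intervals where $f$ is constant, $\mu_0$ and $\mu'$ are proportional. Where $f=0$, take $X^0=X'$. Elsewhere, couple them by independent queues, with the larger intensity as the clock. Each queue runs for a time $T\le2N$ and has $1-\sigma=O(N^{-1/2})$. Hence it has $O(\sqrt N)$ unused services in expectation, even up to time $T+\sqrt N$.

Put $\mathsf L=\log\log N$, and let $\mathcal T$ be the set of powers of $4$ in $[N^{1/4},N^{1/2}]$. For $x\in\mathsf U$, write $V_t=(\mathsf S-\mathsf A)(x,x+t]$. Call $x$ *good* if $V_t\ge\frac12\sqrt{t\mathsf L}$ for some $t\in\mathcal T$. The queue is empty at $x$, so $(x,x+t]$ then contains at least $\frac12\sqrt{t\mathsf L}$ points of $\mathsf U$.

*Almost all points are good.* By the Mecke formula, the expected number of bad points in $[0,T]$ is $(1-\sigma)T$ times the probability that a fresh copy of $V$ fails the condition.

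The increments $V_t-V_{t/4}$, $t\in\mathcal T$, are independent, with nonnegative means and variances at least $t$. By the Berry–Esseen theorem, for large $N$,
$$\mathbb P\big(V_t-V_{t/4}\ge\sqrt{t\mathsf L}\big)\ge\mathbb P\big(\mathcal N(0,1)\ge\sqrt{\mathsf L}\big)-CN^{-1/8}\ge(\log N)^{-2/3}.$$
Since $|\mathcal T|\asymp\log N$, some $t$ succeeds with probability tending to one.

The event that $t$ is the largest success is independent of $V_{t/4}$. Chebyshev's inequality gives $\mathbb P(V_{t/4}\le-\frac12\sqrt{t\mathsf L})\le2/\mathsf L$. Thus the expected number of bad points is $o(\sqrt N)$, and covering them singly has expected cost $o(1)$.

*The good points are cheap.* Repeatedly take the first uncovered good point $x\in[0,T]$ and cover it by $[x,x+t]$, where $t$ witnesses that $x$ is good. These intervals are disjoint. Counting the points of $\mathsf U$ inside them gives
$$\mathbb E\sum_j\sqrt{t_j\mathsf L}=O(\sqrt N).$$

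The corresponding intervals $I_j$ of $\mathcal X$ have $P_{\theta_0}(I_j)\le t_j/(\beta N)$. Their $P_{\theta_1}$-probabilities are also $O(t_j/N)$, because the Hellinger distance gives $\sqrt{P_{\theta_1}(I)}\le\sqrt{P_{\theta_0}(I)}+O(N^{-1/2})$. Since $g=o(\varphi)$, each costs $o(\sqrt{t_j\mathsf L/N})$, uniformly in $j$. Their total expected cost is $o(1)$.

The whole cover also has expected total mass $o(1)$. Indeed, $\sum_jt_j\le N^{1/4}\sum_j\sqrt{t_j}$, and there are $O(\sqrt N)$ single points in expectation. Single points that are already covered are omitted.

By Markov's inequality, $\mathcal C^g_\tau(X^0\triangle X^1)\le c$ under both parameters with probability at least $1-2\epsilon_0/c-o(1)$. Since $\epsilon_0$ is arbitrary, the claim follows. ∎

### D.3 Proof of Part (ii)

A time interval of length $t$ meets $\mathsf U$ only if the initial queue length $Q$ is less than $V^*$, the maximum net number of services over its initial segments. These two variables are independent, and $\mathbb P(Q<j)\le(1-\sigma)j$. Doob's inequality gives $\mathbb EV^*\le(1-\sigma)t+2\sqrt{2t}$. With $y=(1-\sigma)\sqrt t$, the probability of meeting $\mathsf U$ is thus at most $\min\{1,y^2+3y\}\le4y$.

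Now suppose that $\nu\le\mu\le e^\delta\nu$, and expand $\log(d\mu/d\nu)=\delta\sum_{i\ge1}2^{-i}\mathbf 1_{E_i}$ in binary. Starting from $\mathrm{PP}(\mu)$, successively thin the current process on $E_i$ by a queue with $\sigma=e^{-\delta2^{-i}}$. The surviving points form a $\mathrm{PP}(\nu)$. Summing over $i$, an interval $I$ contains a removed point with probability at most $4\delta\sqrt{\mu(I)}$.

Take $|\theta_1-\theta_0|=2k\sqrt{u/N}/C$. Since $k\sqrt{u/N}\le ku\le1$, a large $C$ ensures that $\theta_1\in\Theta$ and $\delta:=L|\theta_1-\theta_0|\le1$. Obtain $X^0$ and $X^1$ by thinning one $\mathrm{PP}(\mu_0\vee\mu_1)$ in this way.

Partition $\mathcal X$ into $\lceil3/u\rceil$ intervals of equal $P_{\theta_0}$-probability. Each has probability at most $u$ under both parameters, and $(\mu_0\vee\mu_1)$-mass at most $Nu$. The expected number that meet $X^0\triangle X^1$ is at most
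$$(4/u)\cdot8\delta\sqrt{Nu}=64Lk/C.$$
For large $C$, at most $k$ intervals are met with probability at least $9/10$. The reduction in D.1 completes the proof. ∎

## Appendix E. Proof of Theorem 4

With probability tending to one, uniformly over the class, the number of clean points lies in $[\alpha N,N]$. Let $\bar p$ bound the densities.

*Part 1.* Fix $j$ with $B\bar p\,2^{j(s-d)}\le\tau$. Covering by cubes of side $2^{-j}$ bounds the content by $B2^{js}\varphi(1)$ for large $N$. Apply Theorem 1.

*Part 2.* Take the least $j$ with $\bar p\,2^{-jd}\le1/N$. The content is at most $B2^{js}N^{-1/2}=O(N^{s/d-1/2})$. Apply Theorem 2 with $c_N=1/\log N$.

*Part 3.* Write $P=P_{\theta^*}$ and $\psi=\psi_{\theta^*}$. Choose a dyadic cube $Q_0$ with $\int_{Q_0}\psi\,dx\ne0$. Choose integers $j,k$ with $2^{jd/2}<k\le2^{j\min(s,d)}$, and let $b=2^{jd}$.

Split $Q_0$ into $b$ equal cubes, keep $k$ of them uniformly at random, and repeat independently inside each kept cube. Let $h_i$ be the uniform density on the cubes kept after $i$ steps. These laws converge weakly to a random law $H$ whose mean is uniform on $Q_0$. Almost surely, $H$ gives no mass to dyadic boundaries and is carried by an $(s,k)$-thin set.

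Take $\eta=N^{-1/2}$, and let $\bar{\mathbb P}$ be the law of the observations, averaged over $H$. For an independent copy $h_i'$, the usual second-moment identity and the weak lower semicontinuity of $\chi^2$ give
$$1+\chi^2(\bar{\mathbb P}\,\|\,P^{\otimes N})\le\sup_i\mathbb E\Big(1+\eta^2\int\frac{h_ih_i'}{p_{\theta^*}}\Big)^N\le\sup_i\mathbb Ee^{C_0Z_i}.$$
Here $C_0$ is a constant, $\mathsf m=k^2/b>1$, and $\mathsf m^iZ_i$ is the number of cubes kept by both copies after $i$ steps.

These counts form a Galton–Watson process with offspring mean $\mathsf m$ and at most $k$ children. By Hoeffding's lemma,
$$\mathbb E[e^{tZ_{i+1}}\mid Z_i]\le\exp\{(t+t^2k^2\mathsf m^{-i})Z_i\}.$$
Choose $i_0$ with $4C_0k^2\sum_{i\ge i_0}\mathsf m^{-i}\le1$. When we iterate backward from $t=C_0$, the coefficient stays below $2C_0$ down to step $i_0$. Since $Z_0,\dots,Z_{i_0}$ are bounded, $\sup_i\mathbb Ee^{C_0Z_i}<\infty$. Hence $\bar{\mathbb P}$ is contiguous to $P^{\otimes N}$.

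Suppose that a procedure has the uniform oracle property for some $B\ge k$. At $\eta=0$, the Bernstein–von Mises theorem shows that its output approaches
$$\mathcal N\Big(\theta^*+\mathcal I_{\theta^*}^{-1}N^{-1}\int\psi\,d\tilde X,\ \ \mathcal I_{\theta^*}^{-1}/N\Big).$$
By contiguity, the same holds under $\bar{\mathbb P}$. Under $\bar{\mathbb P}$, the oracle property also makes the output approach the corresponding Gaussian law for the clean points alone. Since $n/N\to1$, comparing the centers shows that
$$N^{-1/2}\int\psi\,d(\tilde X-X)\to0\quad\text{in probability}.$$

However, each outlier is marginally uniform on $Q_0$, and their number is $\mathrm{Binomial}(N,N^{-1/2})$, independently of their values. The last variable therefore has the constant nonzero mean $|Q_0|^{-1}\int_{Q_0}\psi\,dx$. By the Cauchy–Schwarz inequality, its second moment is bounded, so it is uniformly integrable. This is a contradiction. ∎
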